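# A Shorter Proof of Identification in Complex Designs under Parallel Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives shorter proofs of the two identification theorems of de Chaisemartin and D'Haultfœuille (2025), under their original assumptions. The first concerns actual-versus-status-quo event-study effects. The second, which we regard as their main theorem, concerns average effects in a random coefficients distributed-lag model. In each case, we condition on the treatment path and obtain one identity, which we read twice: once for the common trend and once for the treatment effect. In the distributed-lag model, the noise is then gone before any matrix is inverted, so no moment bound on the inverted noise is needed. The argument also yields a formula that requires no trimming, whatever the support of the treatment.

**Keywords:** difference-in-differences, identification, random coefficients, generalized inverse.

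## 1 Introduction

Many treatments studied with panel data come in several doses, move up and down over time, and already differ across groups at the first date. De Chaisemartin and D'Haultfœuille (2025, hereafter CD) prove two identification theorems for such designs. Their Theorem 1, which extends de Chaisemartin and D'Haultfœuille (2022), identifies the average effect of leaving one's initial treatment. Their Theorem 4 adds a linear model with group-specific coefficients, and identifies an average effect of each treatment lag. Our goal is to prove both results with as little work as possible. They are Theorems 1 and 2 below.

We start with the event-study effects. CD rewrite the control groups' trend as a conditional mean among switchers, and then simplify a chain of nested conditional expectations taken at random dates. We replace that chain by one identity at fixed dates, valid for switchers and controls alike.

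We then turn to the distributed-lag model. There, CD first invert each group's design matrix. This produces the group's coefficient plus a noise term that need not have a mean, and much of their proof goes to controlling that term. We average the noise out first. What remains is a consistent linear system, and both the trend and the effect follow from the single relation $MM^+M=M$.

The original proofs are already elementary, so the gain is modest: we remove steps, but introduce no new tool. The ingredients come from earlier work. Projecting out random coefficients to recover common parameters is due to Chamberlain (1992); see also Arellano and Bonhomme (2012), and Laage (2020), who writes the projector with a Moore-Penrose inverse. The closest precedent is Graham and Powell (2012). With square design matrices, they recover the conditional mean of the coefficients and obtain its average as a limit of trimmed means; Chen, Jin and Ren (2026) give a recent version of that argument. These results on average coefficients use groups whose design matrix has full column rank, and in CD's theorem there may be no such group. To handle this, we use the classical argument for estimable linear functions (Rao, 1962). Finally, fixing the switching date and comparing with groups that have not yet switched is standard (Callaway and Sant'Anna, 2021). None of these papers' results is invoked in our proofs.

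Section 2 introduces the notation and the common assumptions. Section 3 treats the event-study effects, and Section 4 the distributed-lag model. The appendix contains the complete proofs.

## 2 Setup

### 2.1 Treatment paths and outcomes

Groups are observed at dates $t=1,\dots,T$. A generic group has treatment path $\mathbf D=(D_1,\dots,D_T)$ and potential outcomes $Y_t(d_1,\dots,d_T)$. We observe $\mathbf D$ and $Y_t:=Y_t(\mathbf D)$.

**Assumption 1** (No anticipation). *The potential outcome at date $t$ depends on the path only through $(d_1,\dots,d_t)$, and is written $Y_t(d_1,\dots,d_t)$.*

**Assumption 2** (Sampling). *Groups' treatment paths and potential outcomes are i.i.d. draws from one distribution.*

A parameter is identified if it is determined by the distribution of $(\mathbf D,Y_1,\dots,Y_T)$. Let $F$ be the first date at which $D_t\ne D_1$, with $F=T+1$ if there is none. Let $Y^*_t:=Y_t(D_1,\dots,D_1)$ be the status-quo outcome. By Assumption 1,

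$$Y_t=Y_t^*\quad\text{whenever } t<F. \tag{1}$$

We write $\Delta$ for first differences and $\mathbf 0_t$ for a vector of $t$ zeros. Equalities between random variables hold almost surely. As is implicit in CD, a variable whose mean appears in an assumption, or in the definition of a causal parameter, is integrable on the relevant event.

### 2.2 Designs

The treatment is real-valued and need not be binary or absorbing. Let $\mathcal D_1^{\mathrm r}$ be the set of $d$ in the support of $D_1$ such that $V(F\mid D_1=d)>0$. Section 3 relies on the following condition.

**Assumption 3** (Variation in switching dates). *$\mathcal D_1^{\mathrm r}$ is not empty.*

If $\mathcal D_1^{\mathrm r}$ contains an atom of $D_1$, as in the discrete case, then

$$P(D_1\in\mathcal D_1^{\mathrm r})>0. \tag{2}$$

Otherwise, we adopt CD's convention that $d\mapsto V(F\mid D_1=d)$ is continuous. Then $\mathcal D_1^{\mathrm r}$ is a non-empty, relatively open subset of the support of $D_1$, so (2) holds again.

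### 2.3 Parallel trends

Section 4 uses the first condition below, and Section 3 the second.

**Assumption 4** (Parallel trends without treatment). *For $t\ge2$, $E[\Delta Y_t(\mathbf 0_t)\mid\mathbf D]=E[\Delta Y_t(\mathbf 0_t)]$.*

**Assumption 5** (Parallel trends under the status quo). *For $t\ge2$, $E[\Delta Y_t^*\mid\mathbf D]=E[\Delta Y_t^*\mid D_1]$ on the event $\{D_1\in\mathcal D_1^{\mathrm r}\}$.*

## 3 Identification from parallel trends alone

### 3.1 Parameters of interest

Let $S:=\operatorname{sgn}(D_F-D_1)$ if $F\le T$, and $S:=0$ otherwise. Let $\overline T$ be the largest point in the support of $F-1$ given $D_1$, so that

$$t\le\overline T\iff P(F>t\mid D_1)>0. \tag{3}$$

For $\ell\ge1$, we write $\mathbf D\in\mathcal D^\ell$ when three conditions hold: $D_1\in\mathcal D_1^{\mathrm r}$; $F-1+\ell\le\overline T$; and $D_2,\dots,D_{F-1+\ell}$ are either all at least $D_1$ or all at most $D_1$. The last one is CD's no-crossing condition. The actual-versus-status-quo effect is

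$$\mathrm{AVSQ}_\ell:=E\left[S\,(Y_{F-1+\ell}-Y^*_{F-1+\ell})\mid\mathbf D\in\mathcal D^\ell\right].$$

### 3.2 Identification

Let $\Delta_\ell(d,f):=E[Y_{f-1+\ell}-Y_{f-1}\mid D_1=d,\,F>f-1+\ell]$ be the mean outcome change among control groups.

**Theorem 1** (CD, Theorem 1). *Let Assumptions 1–3 and 5 hold. If $P(\mathbf D\in\mathcal D^\ell)>0$, then $\mathrm{AVSQ}_\ell$ is identified by*

$$\mathrm{AVSQ}_\ell=E\left[S\,\big(Y_{F-1+\ell}-Y_{F-1}-\Delta_\ell(D_1,F)\big)\mid\mathbf D\in\mathcal D^\ell\right]. \tag{4}$$

*In addition, $P(\mathbf D\in\mathcal D^1)>0$.*

The proof rests on Equation (10) below: an outcome change, net of the common trend, equals a treatment effect plus a term with mean zero given $\mathbf D$. For controls the effect is zero, which gives the trend. For switchers the same equation then gives the effect. CD prove the last assertion by summing over the atoms of $D_1$, whereas our argument also covers a continuously distributed $D_1$.

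## 4 Adding a random coefficients restriction

### 4.1 Model and notation

**Assumption 6** (Distributed lags with random coefficients). *For a known $K<T-1$ and a random vector $B=(\beta_0,\dots,\beta_K)'$ with $E\|B\|^2<\infty$,*

$$Y_t(d_1,\dots,d_t)=Y_t(\mathbf 0_t)+\sum_{k=0}^{\min(K,t-1)}\beta_k\,d_{t-k}.$$

The dependence between $B$ and $\mathbf D$ is unrestricted. We stack $\Delta Y_t$ into $\Delta\mathbf Y$ and $\Delta Y_t(\mathbf 0_t)$ into $\mathbf U$, for $t=K+2,\dots,T$, and we set $\Gamma:=E[\mathbf U]$. Let $M$ be the matrix with rows $(\Delta D_t,\dots,\Delta D_{t-K})$, for the same dates. Its Moore-Penrose inverse $M^+$ satisfies $MM^+M=M$. The matrix $\Pi:=I-MM^+$ is an orthogonal projector, and is therefore bounded.

**Assumption 7** (Design). *The matrix $E[\Pi]$ is nonsingular.*

Fix $k\in\{0,\dots,K\}$, and let $e_k$ be the coordinate vector such that $e_k'B=\beta_k$. Define

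$$A:=\{e_k\in\operatorname{Im}(M')\},\qquad A_C:=A\cap\{\|e_k'M^+\|\le C\},\qquad X:=e_k'M^+(\Delta\mathbf Y-\Gamma).$$

The event $A_C$ is CD's trimming event, since $(M')^+=(M^+)'$. These objects are measurable, because $M^+=\lim_{n}(M'M+I/n)^{-1}M'$ and $A=\{e_k'M^+M=e_k'\}$. When $P(A)>0$, the parameter of interest is $\overline\beta_k:=E[\beta_k\mid A]$.

### 4.2 Identification

**Theorem 2** (CD, Theorem 4). *Let Assumptions 1, 2, 4, 6 and 7 hold, with $E[(\Delta D_t)^2+(\Delta Y_t(\mathbf 0_t))^2]<\infty$ for every $t\ge2$. Then $\Gamma$ is identified by*

$$\Gamma=E[\Pi]^{-1}E[\Pi\,\Delta\mathbf Y]. \tag{5}$$

*If $P(A)>0$, then $\overline\beta_k$ is identified by*

$$\overline\beta_k=\lim_{C\uparrow\infty}E[X\mid A_C]. \tag{6}$$

*If, in addition, every $D_t$ has finite support, then $X$ is integrable on $A$ and*

$$\overline\beta_k=E[X\mid A]. \tag{7}$$

The proof works with the noise-free vector $R:=E[\Delta\mathbf Y\mid\mathbf D]-\Gamma$. This vector lies in the image of $M$, so

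$$MM^+R=R. \tag{8}$$

Taking the mean of (8) gives (5). Taking a linear combination of its rows gives

$$e_k'M^+R=E[\beta_k\mid\mathbf D]\quad\text{on }A, \tag{9}$$

and (6) and (7) follow by averaging.

By comparison, CD use one projection identity for $\Gamma$ and a second, for $M'$, for $\overline\beta_k$. They then split $X$ into $\beta_k$ and a noise term, bound the absolute moments of both on $A_C$, remove the noise term, and return to integrability in the finite case. Here, one matrix identity serves both parameters, $X$ is never split, and the only moment estimate concerns $\Delta\mathbf Y$ and does not involve $M^+$. The passage to the limit in $C$ is the same as theirs.

The linear algebra that remains is itself a special case of the theorem. To see this, take $\mathbf U=0$, a constant $B$, and a design with mass one half on the zero path and one half on any other path. Assumption 7 holds, and (5) and (7) reduce to (8) and (9) for that path.

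### 4.3 Further results

#### 4.3.1 Dispensing with trimming

Even when $X$ has no mean, the left-hand side of (9) is integrable on $A$, because the right-hand side is. This gives a slight strengthening of Theorem 2.

**Proposition 1.** *Let the conditions for (6) hold, with no restriction on the support of $\mathbf D$. Then*

$$\overline\beta_k=E\left[e_k'M^+\big(E[\Delta\mathbf Y\mid\mathbf D]-\Gamma\big)\mid A\right].$$

*Moreover, (7) holds whenever $X$ is integrable on $A$.*

This result is about identification only. With a continuous treatment, the inner conditional mean would have to be estimated nonparametrically, and we make no claim about rates.

#### 4.3.2 Link between the two theorems

The proof of Theorem 1 is the scalar case of the same argument, with a trend that depends on $D_1$. Fix $f$ and $t=f-1+\ell$. Among groups with $F\ge f$,

$$Y_t-Y_{f-1}=(Y_t^*-Y_{f-1}^*)+1\{F\le t\}\,(Y_t-Y_t^*).$$

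This is a random coefficients model with the $1\times1$ design matrix $M=1\{F\le t\}$. Its projector $\Pi=1\{F>t\}$ selects the controls, and the right-hand side of (5), computed given $D_1$, is $\Delta_\ell(D_1,f)$. Arkhangelsky and Imbens (2024) note, more generally, that random coefficients models nest two-way models with heterogeneous effects.

## A Appendix

### A.1 Proof of Theorem 1

Fix $f\ge2$ with $t:=f-1+\ell\le T$, and work on the event $\{D_1\in\mathcal D_1^{\mathrm r}\}$. Let $U:=Y_t^*-Y_{f-1}^*$. Summing Assumption 5 over the dates $f,\dots,t$ gives $E[U\mid\mathbf D]=\gamma(D_1)$ for some function $\gamma$. When $F\ge f$, (1) gives

$$Y_t-Y_{f-1}-\gamma(D_1)=(Y_t-Y_t^*)+\big(U-\gamma(D_1)\big), \tag{10}$$

and the last term has mean zero given $\mathbf D$.

When $F>t$, we also have $Y_t-Y_t^*=0$. Averaging (10) given $D_1$ and $F>t$, and using (3), we get $\Delta_\ell(D_1,f)=\gamma(D_1)$ whenever $t\le\overline T$. In particular, this holds on $\{F=f,\ \mathbf D\in\mathcal D^\ell\}$.

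Now multiply (10) by $S\,1\{F=f,\ \mathbf D\in\mathcal D^\ell\}$, a bounded function of $\mathbf D$, and take expectations. The last term drops out. Summing over $f$ and dividing by $P(\mathbf D\in\mathcal D^\ell)$ gives (4).

For $\ell=1$, the no-crossing condition is automatic, since only $D_F$ differs from $D_1$ up to date $F$. Thus

$$P(\mathbf D\in\mathcal D^1)=E\left[1\{D_1\in\mathcal D_1^{\mathrm r}\}\,P(F\le\overline T\mid D_1)\right].$$

Given $D_1\in\mathcal D_1^{\mathrm r}$, $F$ is not constant, so it falls below its maximum $\overline T+1$ with positive probability. By (2), the expectation is positive. ∎

### A.2 Proof of Theorem 2

Differencing Assumption 6 at dates $t\ge K+2$ gives $\Delta\mathbf Y=\mathbf U+MB$. Each product $\beta_j\Delta D_s$ is integrable by the Cauchy-Schwarz inequality, and hence so is $\Delta\mathbf Y$. Conditioning on $\mathbf D$ and using Assumption 4,

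$$R=E[\Delta\mathbf Y-\Gamma\mid\mathbf D]=M\,E[B\mid\mathbf D].$$

Since $MM^+M=M$, this implies (8), that is, $\Pi R=0$. At each point of $A$, we have $e_k'=a'M$ for some vector $a$. Multiplying (8) by $a'$ gives $e_k'M^+R=a'R=e_k'E[B\mid\mathbf D]$, which is (9).

Both $\Pi$ and $1_{A_C}e_k'M^+$ are bounded functions of $\mathbf D$. Their products with $\Delta\mathbf Y-\Gamma$ are therefore integrable and, by iterated expectations, have the same means as their products with $R$. Thus

$$E[\Pi(\Delta\mathbf Y-\Gamma)]=0,\qquad E[1_{A_C}X]=E[1_{A_C}\beta_k]. \tag{11}$$

The first equality and Assumption 7 give (5). Next, suppose that $P(A)>0$. Since $A_C\uparrow A$, dominated convergence gives $E[1_{A_C}\beta_k]/P(A_C)\to\overline\beta_k$, so the second equality gives (6). Finally, if every $D_t$ has finite support, $M$ takes finitely many values and $A_C=A$ for large $C$. Then $1_AX$ is integrable, and the second equality is (7). ∎

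### A.3 Proof of Proposition 1

Averaging (9) over $A$ gives the first claim. If $1_AX$ is integrable, dominated convergence applies to both sides of the second equality in (11), and yields $E[1_AX]=E[1_A\beta_k]$. ∎
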